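\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Y}{\mathcal Y}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Cov}{\operatorname{Cov}}
\title{\bfseries The Drifting Corner: When Confounding and Drift Biases Fail to Add}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An observational study can miss a target population's average treatment effect because treatment is confounded and because the joint law of the potential outcomes drifts. Without drift, subtracting one study's sharp mean bounds gives sharp effect bounds. We determine which drift restrictions preserve this property. Among all closed convex restrictions that respect data processing, only contamination does. Under total-variation, likelihood-ratio, Kullback--Leibler or $\chi^2$ drift, subtraction is loose for \emph{every} continuous outcome law. We then derive the sharp bounds. For the first two drift models they require a concave maximization in one variable. For uniform outcomes in a balanced study, the worst total bias is exactly the larger bias plus half of the smaller. For binary outcomes, drift can be free: in every positive table with an association, Rosenbaum's sensitivity value is unchanged by reweighting up to an explicit sharp threshold. In a balanced study with risks $2/3$ and $1/3$, weights that vary by a factor of $1.9$ leave this value at $4$, while subtraction reports $1.11$.
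\end{abstract}

\section{Introduction}
An analyst has compared treated and untreated units in an observational study and wants to apply the result to another population. Two things can go wrong. The two arms may differ in unrecorded ways, which is confounding. The study and the target may also differ, which is drift. The error of the naive comparison is the sum of the two resulting biases \cite{iks}, and a sensitivity analysis can limit each of them.

The convenient way to handle both is arm by arm. Take the largest treated mean that confounding allows, and raise it by the largest permitted drift. Lower the control mean in the same two steps, and subtract. Each mean bound is \emph{sharp}, meaning that an admissible model attains it. Qi and Xiong \cite{qx} showed that two such extremes can form a \emph{missing corner}, which no single model attains. They classified when this occurs for environments with a common potential-outcome law. They also gave a family of tables in which total-variation drift removes the corner. This leaves unclear whether the cause is total variation, those tables, or drift itself. Is there any restriction on drift under which the two worst cases can be combined? When they cannot, how do the two biases accumulate?

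We answer both questions. The corner is guaranteed only when the target is the unchanged study population mixed with an arbitrary new one. Every other drift model loses it at some positive binary table, and the usual drift models lose it for all continuous outcomes. One study already suffices for the failure, whatever its selection limits. We give the exact region of target means, together with attaining models, and use it to find the rule that replaces addition.

The difference can decide a sign. A binary table with odds ratio $\OR>1$ withstands hidden bias up to $\OR$ in Rosenbaum's model. One would expect any allowance for drift to reduce this margin, and subtraction says that it does. Section~\ref{sec:sign} shows that the margin is unchanged on a nondegenerate interval of drift levels, and computes that interval for every table.

\section{Model and the addition question}
\label{sec:model}
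\subsection{A confounded source and an unobserved target}
Outcomes lie in a compact set $\Y$ with $\{0,1\}\subseteq\Y\subseteq[0,1]$. The response type $T=(Y(0),Y(1))$ has law $P$ in the study, called the \emph{source}, and law $Q$ in the target. In the source, a unit receives treatment $A=1$ with probability $h(T)$, its \emph{score}, and reveals $Y=Y(A)$. We know the propensity $\pi=\Pr(A=1)$ and the distribution functions $F_j$ of $Y$ given $A=j$. Fix an envelope $0<\ell<\pi<u<1$ and require
\begin{equation}\label{eq:source}
 \ell\le h\le u,\qquad
 \E_P[h;\,Y(1)\le y]=\pi F_1(y),\qquad
 \E_P[1-h;\,Y(0)\le y]=(1-\pi)F_0(y).
\end{equation}
This is the selection model of \cite{qx}. It includes the version of Tan's sensitivity model that conditions on both potential outcomes \cite{tan,dg,mpr}. If the score takes only the values $\ell$ and $u$, the low-score group has mass
\[
 \omega=(u-\pi)/(u-\ell).
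\]

\subsection{Drift models}
A \emph{drift model} is a nonempty class $\D$ of ordered pairs of probability laws, each pair living on a common compact metric space, with two properties.
\begin{enumerate}
\item[(D1)] If $(P,Q)\in\D$ and $K$ is a Markov kernel, then $(PK,QK)\in\D$.
\item[(D2)] On each space, the pairs in $\D$ form a convex, weakly closed set.
\end{enumerate}
Property (D1) is data processing. If the populations differ only in the law of a latent variable, a restriction on that variable is inherited by $T$. Every $f$-divergence ball is a drift model. Two further families will be important. In both, $R$ is an arbitrary probability law.
\begin{itemize}
\item A \emph{contamination model} \cite{huber} requires $Q=(1-\epsilon)P+\epsilon R$, for a fixed $\epsilon\in[0,1]$. Zero drift is the case $\epsilon=0$.
\item A \emph{band} requires $Q=wP+\epsilon R$ with $w_-\le w\le w_+$, for fixed $\epsilon\ge0$ and $0\le w_-<1-\epsilon<w_+<\infty$. The case $\epsilon=0$ bounds the likelihood ratio. The case $(w_-,w_+,\epsilon)=(0,1,\delta)$ is exactly $\TV(P,Q)\le\delta$, for $0<\delta<1$.
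\end{itemize}

\subsection{The mean region and its corner}
A \emph{model} is a triple $(P,h,Q)$ satisfying \eqref{eq:source} and $(P,Q)\in\D$. Let $M$ be the set of target mean pairs $(m_0,m_1)=(\E_QY(0),\E_QY(1))$ over all models. It is compact and convex, because the measures $(hP,(1-h)P,Q)$ range over a weakly compact convex set. Write $[L_j,U_j]$ for the range of $m_j$. The sharp upper bound on the average treatment effect (ATE) and the gap left by subtraction are
\[
 U_\tau=\max_M(m_1-m_0),\qquad G=U_1-L_0-U_\tau\ge0 .
\]
Thus $G=0$ exactly when $M$ contains the corner $(L_0,U_1)$.

At zero drift the corner is always present \cite{dg,mpr}. Recent analyses of transport restrict the shift of each outcome law separately, for a trial \cite{asiaee} or for a confounded study \cite{wang}. Each arm then chooses its own shift, so the arms cannot conflict. Here, as in \cite{qx}, a single change of population acts on both potential outcomes.

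\section{When subtraction survives drift}
\begin{theorem}[Only contamination composes]\label{thm:main}
Fix $0<\ell<\pi<u<1$ and a drift model $\D$. The following are equivalent.
\begin{enumerate}
\item $\D$ is a contamination model.
\item $M$ is a rectangle for every outcome set and all $F_0,F_1$.
\item $G=0$ for every strictly positive binary table with propensity $\pi$.
\end{enumerate}
Suppose that $\D$ is a band, or that it allows some drift but forces $Q\ll P$. Then, for all atomless $F_0,F_1$, the region $M$ contains none of the four corners of $[L_0,U_0]\times[L_1,U_1]$. In particular, $G>0$.
\end{theorem}

The last assertion covers Kullback--Leibler and $\chi^2$ balls around $P$ of any positive finite radius. It holds at every continuous observed law, so no special choice of data is involved.

The theorem also extends the classification of Qi and Xiong to positive drift. In their binary model, each of $K$ environments has a table, an envelope and a type law $q_e$. The target $e=0$ is one of them, and $\TV(q_e,q_0)\le\delta_e$ for $e>0$.

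\begin{corollary}[Classification with drift]\label{cor:qx}
Fix $K\ge2$, limits $0<\ell_e<\pi_e<u_e<1$ and budgets $0\le\delta_e<1$. Subtraction gives the sharp ATE interval for all compatible tables if and only if every $\delta_e$ is zero and the envelopes coincide.
\end{corollary}

\subsection{Why the two arms conflict}
Let $\tau_{\rm obs}$ be the observed difference in means and $\tau(P)$ the ATE under $P$. When $Q=wP$, the two biases are
\[
 \tau(P)-\tau_{\rm obs}=-\Cov_P\Bigl(h,\frac{Y(1)}{\pi}+\frac{Y(0)}{1-\pi}\Bigr),\qquad
 \tau(Q)-\tau(P)=\Cov_P\bigl(w,\,Y(1)-Y(0)\bigr).
\]
Confounding is most damaging when the potential outcomes move together. Drift is most damaging when they move in opposite directions.

The proof turns this tension into an obstruction. To maximize $m_1$, the largest values of $Y(1)$ must belong to low-score units, and the target must favor those units. To minimize $m_0$, the smallest values of $Y(0)$ must belong to high-score units, and the target must favor those instead. A contamination model favors no source unit over another, which is why it escapes. Appendix~\ref{app:main} shows that nothing else does.

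\subsection{One overlap parameter gives the sharp bounds}
Call a random variable $W\ge0$ with $\epsilon_W=1-\E W\ge0$ an \emph{admissible weight} if $(P,wP+\epsilon_WR)\in\D$ whenever $w$ has the law of $W$ under $P$ and $R$ is a probability law. Let $\lambda$ be a joint law of such a weight and a score $H\in\{\ell,u\}$ with $\E H=\pi$. The densities of the two arms relative to the source are
\[
 H_1=H/\pi,\qquad H_0=(1-H)/(1-\pi).
\]
Define the tail integrals and tail shares
\[
 \Psi_j^-(x)=\int_0^xF_j^{-1},\qquad
 \Psi_j^+(x)=\int_{1-x}^1F_j^{-1},\qquad
 x_j(r)=\E_\lambda[H_j;\,W>rH_j].
\]
They determine an interval $I_j(\lambda)=[\underline m_j(\lambda),\overline m_j(\lambda)]$, where
\begin{equation}\label{eq:interval}
 \underline m_j(\lambda)=\int_0^\infty\Psi_j^-(x_j(r))\,dr,\qquad
 \overline m_j(\lambda)=\epsilon_W+\int_0^\infty\Psi_j^+(x_j(r))\,dr .
\end{equation}
For a band, put $\nu=(1-\epsilon-w_-)/(w_+-w_-)$ and let $\lambda_\theta$ be the law
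\[
\begin{array}{c|cc}
 &W=w_+&W=w_-\\\hline
 H=\ell&\theta&\omega-\theta\\
 H=u&\nu-\theta&1-\omega-\nu+\theta
\end{array}
\qquad
 \theta_-=\max(0,\omega+\nu-1)\le\theta\le\min(\omega,\nu)=\theta_+ .
\]
The parameter $\theta$ is the overlap between the units that are rarely treated and the units that the target favors.

\begin{theorem}[Sharp mean region]\label{thm:region}
For every drift model,
\[
 M=\bigcup_\lambda I_0(\lambda)\times I_1(\lambda).
\]
Under contamination only the constant weight $1-\epsilon$ is needed. Under a band only the laws $\lambda_\theta$ are needed. In that case $I_1(\lambda_\theta)$ expands and $I_0(\lambda_\theta)$ contracts as $\theta$ increases, and
\begin{equation}\label{eq:theta}
 U_\tau=\max_{\theta_-\le\theta\le\theta_+}
 \{\overline m_1(\lambda_\theta)-\underline m_0(\lambda_\theta)\},\qquad
 U_1-L_0=\overline m_1(\lambda_{\theta_+})-\underline m_0(\lambda_{\theta_-}).
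\end{equation}
The objective is concave in $\theta$. The band formulas with $\epsilon=0$ also hold for integrable real outcomes.
\end{theorem}

Equation~\eqref{eq:theta} locates the error in subtraction: it uses the largest overlap for one arm and the smallest for the other. Each integral is a sum of four terms, obtained by sorting the four values of $W/H_j$. The lower ATE bound minimizes the convex function $\underline m_1-\overline m_0$.

Atoms can make one overlap optimal for both arms. For example, take a binary outcome with $\Pr(A=1,Y=1)\le\ell\omega\nu$ and $\Pr(A=0,Y=1)\le(1-\ell)\omega(1-\nu)$. At $\theta=\omega\nu$, the event $Y(1)=1$ fits inside the cell $(\ell,w_+)$ and the event $Y(0)=1$ fits inside $(\ell,w_-)$. Both means are then extreme. So subtraction is sharp for sufficiently rare events, and the atomless condition in Theorem~\ref{thm:main} cannot simply be dropped.

\subsection{What replaces addition}
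In a symmetric study, the worst case makes the two mechanisms independent.

\begin{proposition}[Combination rule]\label{prop:rule}
Let $\pi=1/2$ and $(\ell,u)=((1-\alpha)/2,(1+\alpha)/2)$. Suppose that $F_0$ and $F_1$ are translates of the law of a nondegenerate variable $Z$ that is symmetric about zero. For every drift model, $U_\tau$ is attained with $H$ independent of $W$. For the band $w_\pm=1\pm\beta$, $\epsilon=0$, as $\alpha,\beta\to0$,
\begin{align*}
 U_\tau-\tau_{\rm obs}&=2\,\E|Z|\,\{\max(\alpha,\beta)+\kappa\min(\alpha,\beta)\}+O((\alpha+\beta)^2),\\
 U_1-L_0-\tau_{\rm obs}&=2\,\E|Z|\,(\alpha+\beta)+O((\alpha+\beta)^2).
\end{align*}
Here $\kappa=2\psi(1/4)/\psi(1/2)-1\in[0,1]$ and $\psi(x)=\int_{1-x}^1F_Z^{-1}$. For uniform $Z$, $\kappa=1/2$ and both remainders vanish for all $\alpha,\beta\in(0,1)$.
\end{proposition}

The larger bias is paid in full, and only a fraction $\kappa$ of the smaller is added. For normal outcomes $\kappa\approx0.593$. For a fair binary outcome $\kappa=0$, so the smaller bias costs nothing to first order. The next section gives an exact version of this phenomenon for every table.

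\section{A sign conclusion that transports without loss}
\label{sec:sign}
Let the outcome be binary. Write the positive cells $\Pr(A=j,Y=y)$ as
\[
\begin{array}{c|cc}
 &Y=1&Y=0\\\hline
 A=1&a&b\\
 A=0&c&d
\end{array}
\qquad r_1=\frac a{a+b},\quad r_0=\frac c{c+d},\quad \OR=\frac{ad}{bc}>1 .
\]
We now let both envelopes float. Rosenbaum's model \cite{rosenbaum} allows the treatment odds of any two types to differ by a factor of at most $\Gamma$. Similarly, following \cite{al}, let $Q=wP$ with positive weights that differ by a factor of at most $\Lambda$. The \emph{sensitivity value} $\Gamma^*(\Lambda)$ is the infimum of the $\Gamma$ for which some compatible model has $\tau(Q)\le0$. Its graph is a breakdown frontier in the sense of \cite{breakdown}. Without drift, $\Gamma^*(1)=\OR$, the familiar threshold of Cornfield type \cite{cornfield,rosenbaum}.

The table has four risk ratios: two for the outcome given treatment, and two for treatment given the outcome. Define their minimum and one further quantity,
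\[
 R_*=\min\Bigl\{\frac{r_1}{r_0},\ \frac{1-r_0}{1-r_1},\ \frac{a(b+d)}{b(a+c)},\ \frac{d(a+c)}{c(b+d)}\Bigr\},\qquad
 S(a,b,c,d)=\min_{1\le k\le\min(a/b,\;r_1/r_0)}\ \frac{d+kb}{b+c/r_1-c/k}.
\]
An empty minimum is $+\infty$, and the risks in $S$ are computed from its own arguments. Finding $S$ requires only the roots of a quadratic.

\begin{theorem}[Free drift]\label{thm:free}
Let $\Lambda^*=\min\{R_*,\,S(a,b,c,d),\,S(d,c,b,a)\}$. Then $\Lambda^*>1$ and
\[
 \Gamma^*(\Lambda)=\OR\quad\text{for }1\le\Lambda<\Lambda^*,\qquad
 \Gamma^*(\Lambda)<\OR\quad\text{for }\Lambda>\Lambda^* .
\]
The sensitivity value obtained by subtracting sharp mean bounds is below $\OR$ for every $\Lambda>1$.
\end{theorem}

The least confounding that explains the table away does so with a treatment that affects nobody. Reweighting such a population changes no effect. For drift to reverse a positive effect, the population must contain both helped and harmed units. Appendix~\ref{app:free} proves that every model with $\Gamma\le\OR$ has at least $\Lambda^*$ helped units for each harmed unit, and that this ratio is sharp.

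For example, take $(a,b,c,d)=(2,1,1,2)/6$. Then $\OR=4$, $R_*=2$ and $\Lambda^*=(28+8\sqrt6)/25\approx1.904$. The sharp source bounds are $m_1\ge\frac13+\frac1{2+\Gamma}$ and $m_0\le\frac23-\frac1{2+\Gamma}$. Drift can change the odds of either mean by the factor $\Lambda$. Subtraction therefore certifies a positive target effect exactly when $\frac13+\frac1{2+\Gamma}>\frac\Lambda{1+\Lambda}$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Sensitivity value & $\Lambda=1$ & $\Lambda=1.5$ & $\Lambda=1.9$\\
\midrule
Subtraction & $4$ & $7/4$ & $31/28$\\
Sharp & $4$ & $4$ & $4$\\
\bottomrule
\end{tabular}
\end{center}
At $\Lambda=1.9$, the arm-wise analysis says that almost any confounding could overturn the finding. The joint analysis shows that it needs as much confounding as it did in the source.

\appendix
\bigskip\noindent
Appendix~\ref{app:weights} constructs models from weights and finds the marginal endpoints. Appendix~\ref{app:region} proves the exact formulas, and Appendix~\ref{app:main} proves the classification. Appendix~\ref{app:free} can be read independently. Appendix~\ref{app:prior} discusses scope and earlier work.

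\section{Weights determine the marginal endpoints}
\label{app:weights}
\begin{lemma}[Realization]\label{lem:real}
(i) If $(P,Q)\in\D$ has Lebesgue decomposition $Q=wP+\epsilon R$, then $w$, under $P$, is an admissible weight.

(ii) Let $(H,W,T)$ be random, with $\ell\le H\le u$, $\E H=\pi$ and $W$ admissible. Suppose that $Y(j)$ has law $F_j$ after tilting by $H_j$, for $j=0,1$. Let $P$ be the law of $T$ and $R$ any law on $\Y^2$. Then $h=\E[H\mid T]$ and $Q=\E[W\mid T]P+\epsilon_WR$ define a model.
\end{lemma}
\begin{proof}
(i) Let $w'$ have the same law under $P'$, and let $R'$ be arbitrary. Choose a $P$-null set $N$ carrying $\epsilon R$. Define $K(t,\cdot)=P'(\cdot\mid w'=w(t))$ off $N$ and $K(t,\cdot)=R'$ on $N$. Then $PK=P'$ and $QK=w'P'+\epsilon R'$, so (D1) applies.

(ii) The conditions \eqref{eq:source} hold by iterated expectation. Apply admissibility to the law of $(W,T)$ on $[0,\infty]\times\Y^2$, with any lift of $R$, and project onto $T$ by (D1).
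\end{proof}

We say that the model in (ii) \emph{has weight $W$}. By (i), every model has an admissible weight. Define
\[
 g_W(s)=\epsilon_W+\int_{1-s}^1F_W^{-1},
\]
\[
 \phi_1(x)=\min\Bigl\{\frac{\pi x}{\ell},\,1-\frac{\pi(1-x)}u\Bigr\},\qquad
 \phi_0(x)=\min\Bigl\{\frac{(1-\pi)x}{1-u},\,1-\frac{(1-\pi)(1-x)}{1-\ell}\Bigr\}.
\]
The curve $g_W$ is continuous, concave and nondecreasing, with $g_W(1)=1$. It is affine exactly when $W$ is constant. Each $\phi_j$ is an increasing bijection of $[0,1]$.

\begin{lemma}[Marginal bounds]\label{lem:marg}
A model with weight $W$ satisfies $Q(E)\le g_W(P(E))$ for every event $E$, and
\begin{equation}\label{eq:marg}
 Q(Y(1)>y)\le g_W(\phi_1(1-F_1(y))),\qquad
 Q(Y(0)\le y)\le g_W(\phi_0(F_0(y))).
\end{equation}
For every admissible $W$ and either inequality in \eqref{eq:marg}, some model with weight $W$ gives equality for all $y\in[0,1)$.
\end{lemma}
\begin{proof}
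The integral of $W$ over an event of probability $s$ is at most $\int_{1-s}^1F_W^{-1}$. This gives the first claim. If $E$ has probability $x$ in arm $j$, applying the envelope to $E$ and its complement gives $P(E)\le\phi_j(x)$. This proves \eqref{eq:marg}.

For attainment, let $V$ be uniform and $W=F_W^{-1}(1-V)$. Set $H=\ell$ on $\{V\le\omega\}$ and $H=u$ elsewhere. Tilting by $H_1$ gives $V$ the distribution function $\phi_1^{-1}$. Put $Y(1)=F_1^{-1}(1-\phi_1^{-1}(V))$, draw $Y(0)\sim F_0$ independently, and concentrate $R$ on $Y(1)=1$. The event $Y(1)>y$ is then $V<\phi_1(1-F_1(y))$, which gives equality. For the control arm, set $H=u$ exactly on $\{V\le1-\omega\}$ and $Y(0)=F_0^{-1}(\phi_0^{-1}(V))$. Draw $Y(1)\sim F_1$ independently and concentrate $R$ on $Y(0)=0$.
\end{proof}

Integrating over $y$ yields
\begin{equation}\label{eq:ends}
 U_1=\max_W\int_0^1g_W(\phi_1(1-F_1(y)))\,dy,\qquad
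 1-L_0=\max_W\int_0^1g_W(\phi_0(F_0(y)))\,dy .
\end{equation}
Replacing either potential outcome by one minus itself gives the other two endpoints. The drift restriction is unaffected, by (D1).

\section{The mean region is a union of rectangles}
\label{app:region}
\begin{proof}[Proof of Theorem~\ref{thm:region}]
\emph{Every model lies in a rectangle.}
Write $Q=wP+\epsilon R$. Given $T$, draw $H\in\{\ell,u\}$ with conditional mean $h(T)$. In general, use the Lebesgue decomposition and $W=w(T)$. Under contamination, use its defining decomposition and $W=1-\epsilon$. Under a band, use its defining decomposition and draw $W\in\{w_-,w_+\}$ with conditional mean $w(T)$; then $(H,W)$ has some law $\lambda_\theta$. In each case $W$ is admissible and
\[
 m_j=\epsilon\,\E_RY(j)+\E[WY(j)]
 =\epsilon\,\E_RY(j)+\int_0^\infty\E[H_jY(j);\,W>rH_j]\,dr .
\]
After tilting by $H_j$, the outcome $Y(j)$ has law $F_j$ and the event $W>rH_j$ has probability $x_j(r)$. The integrand therefore lies between $\Psi_j^-(x_j(r))$ and $\Psi_j^+(x_j(r))$. Hence $m_j\in I_j(\lambda)$.

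\emph{Every rectangle is attained.}
Fix $\lambda$. Under its tilt by $H_j$, couple $Y(j)\sim F_j$ comonotonically with $W/H_j$. This defines a kernel from $(H,W)$ to $Y(j)$ that attains $\Psi_j^+$ for every $r$. With $Y(j)=1$ under $R$, it gives $\overline m_j$. The countermonotone coupling, with $Y(j)=0$ under $R$, gives $\underline m_j$. Mixing the two choices fills $I_j(\lambda)$. Choose a kernel for each arm and draw the outcomes independently given $(H,W)$. Let $R$ be the product of its two chosen marginals. Lemma~\ref{lem:real} gives a model at the prescribed pair of means.

\emph{Dependence on $\theta$.}
Each $x_j(r)$ is linear in $\lambda$. Since $\Psi_j^+$ is concave and $\Psi_j^-$ is convex, $\overline m_j(\lambda_\theta)$ is concave and $\underline m_j(\lambda_\theta)$ is convex. For the two-valued weight, the attaining models of Lemma~\ref{lem:marg} have overlap $\theta_+$ for the treated arm and $\theta_-$ for the control arm. The same holds after reflecting the outcomes. So both treated endpoints are most extreme at $\theta_+$, and both control endpoints at $\theta_-$. Concavity and convexity give the asserted monotonicity and \eqref{eq:theta}.

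For a band with $\epsilon=0$, the first two steps use only integrability. The endpoints are finite sums that are continuous in $F_j^{-1}\in L^1$. The third step therefore extends by truncating and rescaling the outcomes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
Let $\mu_j$ be the mean of $F_j$, and let $\lambda'$ be the law of $(1-H,W)$. Then $x_0$ under $\lambda$ equals $x_1$ under $\lambda'$. Symmetry gives $\Psi_j^\pm(x)=\mu_jx\pm\psi(x)$, and $\int x_j(r)\,dr=\E W$. Thus
\[
 \overline m_1(\lambda)-\underline m_0(\lambda)
 =\epsilon_W+\tau_{\rm obs}\,\E W+J(\lambda)+J(\lambda'),\qquad
 J(\lambda)=\int_0^\infty\psi(x_1(r))\,dr .
\]
The functional $J$ is concave. Replacing $\lambda$ by $(\lambda+\lambda')/2$ keeps the law of $W$ and cannot lower the objective. Under this average, $H$ and $W$ are independent.

For the band, independence gives each cell mass $1/4$. The cells have treated shares $(1\mp\alpha)/4$ and ratios $W/H_1=(1\pm\beta)/(1\mp\alpha)$. Put $N=\max(\alpha,\beta)$ and $n=\min(\alpha,\beta)$. Sorting the ratios and using $\psi(x)=\psi(1-x)$ gives
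\[
 U_\tau-\tau_{\rm obs}=\frac4{1-\alpha^2}\Bigl\{n(1+N)\,\psi\Bigl(\frac{1-\alpha}4\Bigr)
 +(N-n)\,\psi(x_*)+n(1-N)\,\psi\Bigl(\frac{1+\alpha}4\Bigr)\Bigr\},
\]
where $x_*=(1-\alpha)/2$ if $\alpha\ge\beta$ and $x_*=1/2$ otherwise. At $\theta_\pm$ only two cells are occupied, so
\[
 U_1-L_0-\tau_{\rm obs}=\frac{4(\alpha+\beta)}{1-\alpha^2}\,\psi\Bigl(\frac{1-\alpha}2\Bigr).
\]
The expansions follow because $\psi$ is locally Lipschitz on $(0,1)$ and $2\psi(1/2)=\E|Z|$. Concavity and symmetry of $\psi$ give $0\le\kappa\le1$. For uniform $Z$, substituting $\psi(x)=2\,\E|Z|\,x(1-x)$ in the two displays gives the exact identities.
\end{proof}

\section{Contamination is necessary for composition}
\label{app:main}
Let $g:[0,1]\to[0,1]$ be continuous, concave, nondecreasing and nonconstant, with $g(1)=1$. Define its \emph{critical masses} by
\[
 \sigma=\min\{x:g(x)=1\}>0,\qquad s=\min(\omega,\sigma),\qquad t=\min(1-\omega,\sigma).
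\]
Since $s\le\omega$ and $t\le1-\omega$, we have $\phi_1(\ell s/\pi)=s$ and $\phi_0((1-u)t/(1-\pi))=t$.

\begin{lemma}[Two favored groups]\label{lem:conflict}
Suppose a model satisfies $Q(E)\le g(P(E))$ for all events. If events $E_0,E_1$ satisfy
\[
 \E_P[h;E_1]=\ell s,\quad Q(E_1)\ge g(s),\qquad
 \E_P[1-h;E_0]=(1-u)t,\quad Q(E_0)\ge g(t),
\]
then $g$ is affine.
\end{lemma}
\begin{proof}
The envelope gives $P(E_1)\le s$. As $g$ is strictly increasing on $[0,\sigma]$, the bound on $Q(E_1)$ forces $P(E_1)=s$. Hence $h=\ell$ almost surely on $E_1$. Likewise $P(E_0)=t$ and $h=u$ on $E_0$. So $P(E_0\cap E_1)=0$, and
\[
 g(s)+g(t)\le Q(E_0\cap E_1)+Q(E_0\cup E_1)\le g(0)+g(s+t).
\]
The right side is the sum of the values at $s$ and $t$ of the chord of $g$ over $[0,s+t]$. Concavity forces $g$ to equal that chord. The chord has positive slope, so $s+t\le\sigma$. Thus $s,t<\sigma$, which means $s=\omega$ and $t=1-\omega$. The chord therefore spans $[0,1]$.
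\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:region} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate.

\emph{One binary table identifies the drift model.}
Assume (3), and put
\[
 \bar g(x)=\max\{v:(\operatorname{Bernoulli}(x),\operatorname{Bernoulli}(v))\in\D\}.
\]
By (D1), $\D$ contains all pairs $(P,P)$, so $\bar g$ is defined and $\bar g(1)=1$. By (D2), it is concave and upper semicontinuous. It is therefore continuous and nondecreasing. By (D1), every pair in $\D$ satisfies $Q(E)\le\bar g(P(E))$.

If $\bar g$ is nonconstant, take its critical masses and the table with
\begin{equation}\label{eq:critical}
 \Pr(A=1,Y=1)=\ell s,\qquad \Pr(A=0,Y=0)=(1-u)t .
\end{equation}
All four cells are positive. Applying \eqref{eq:ends} to the weights of the Bernoulli pairs that attain $\bar g(s)$ and $\bar g(t)$ gives $U_1\ge\bar g(s)$ and $1-L_0\ge\bar g(t)$. By (3), one model attains both endpoints. Lemma~\ref{lem:conflict}, with $E_1=\{Y(1)=1\}$ and $E_0=\{Y(0)=0\}$, shows that $\bar g$ is affine.

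In all cases, then, $\bar g(x)=\epsilon+(1-\epsilon)x$ for some $\epsilon\in[0,1]$. Taking complements shows that every pair in $\D$ has $Q\ge(1-\epsilon)P$. Conversely, $\D$ contains $(\operatorname{Bernoulli}(0),\operatorname{Bernoulli}(\epsilon))$. The kernel $0\mapsto P$, $1\mapsto R$ maps this pair to any prescribed contamination pair. This proves (1).

\emph{Atomless outcomes.}
Suppose a model attains $(L_0,U_1)$, and let $W$ be its Lebesgue density. By \eqref{eq:ends}, both inequalities \eqref{eq:marg} are equalities for almost every $y\in[0,1)$. Their left sides are right-continuous and their right sides are continuous, so equality holds throughout $[0,1)$.

If $g_W$ is nonconstant, take its critical masses. Continuity of $F_0$ and $F_1$ supplies $y_0,y_1\in(0,1)$ with
\[
 \pi(1-F_1(y_1))=\ell s,\qquad (1-\pi)F_0(y_0)=(1-u)t .
\]
Lemma~\ref{lem:conflict} applies to $E_1=\{Y(1)>y_1\}$ and $E_0=\{Y(0)\le y_0\}$. In all cases $g_W$ is affine, so $W$ is constant.

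Under either hypothesis on $\D$, there is a nonconstant admissible $W'$ with $\epsilon_{W'}\ge\epsilon_W$. For a band, take its two-valued weight, since the singular part of $Q$ has mass at most $\epsilon$. If $\D$ forces $Q\ll P$, take the density of any pair with $Q\ne P$. Then $g_{W'}>g_W$ on $(0,1)$. Since $0<F_1<1$ on an interval, \eqref{eq:ends} gives $U_1>m_1$, a contradiction. Reflecting either outcome handles the other three corners.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qx}]
When all budgets vanish, Theorem~1 of \cite{qx} states that subtraction is sharp for all compatible tables exactly when the envelopes coincide. Suppose instead that $\delta=\delta_1\in(0,1)$. Give environment $1$ the table \eqref{eq:critical} for $\bar g(x)=\min(1,x+\delta)$. Let $\Pi$ be the convex set of target laws allowed by this environment alone, and $M$ its mean region. The preceding proof shows that $(L_0,U_1)\notin M$.

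Moreover, $U_\tau\ge\delta$. To see this, give type $11$ to mass $s$ of the low-score group, type $00$ to mass $t$ of the high-score group, and type $10$ to everyone else. This reproduces the table. Type $10$ has mass $1-s-t\le\delta$. Moving mass $\delta$ to type $01$, including all of type $10$, gives an ATE of $\delta$.

Let $f$ be the upper boundary of the polygon $M$, and $x_1>L_0$ its first maximizer. On $[L_0,x_1]$, the function $f$ is strictly increasing and $f(x)-x$ attains $U_\tau>0$. Choose $x\in(L_0,x_1)$ with $f(x)>x$ and $x+f(x)\ne1$. Choose $q^*\in\Pi$ with means $(x,f(x))$. This point lies on no side or diagonal of the unit square, so $q^*$ charges at least three types.

In every other environment $e$, including the target, generate a table from $q^*$ and the constant score $\pi_e$. These tables are strictly positive. Every law $q$ near $q^*$ also reproduces them. Indeed, start from the treated masses $\pi_eq$ and correct them on three types charged by $q^*$. The three observation equations can be solved there, because the corresponding vectors $(1,t_0,t_1)$ are linearly independent. The correction tends to zero as $q\to q^*$, so it preserves the envelope.

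Taking $q_e=q_0$ for $e\ge2$, the full model therefore allows a neighborhood of $q^*$ in $\Pi$. Its endpoints satisfy $L_0'<x$ and $U_1'>f(x)>f(L_0')$. The corner $(L_0',U_1')$ lies outside $M$, which contains the full mean region.
\end{proof}

\section{The sharp ratio of helped to harmed units}
\label{app:free}
Write $q_t$ for the source mass of type $t=(Y(0),Y(1))$. Thus $q_{01}$ is the helped mass and $q_{10}$ the harmed mass. The source laws reproducing the table are parameterized by $x_0,x_1,y_0,y_1\in[0,1]$:
\[
\begin{array}{c|cccc}
 \text{type}&01&10&11&00\\\hline
 \text{treated mass}&ax_1&by_1&a(1-x_1)&b(1-y_1)\\
 \text{untreated mass}&dx_0&cy_0&c(1-y_0)&d(1-x_0)
\end{array}
\]

\begin{lemma}\label{lem:ratio}
Among source models allowed at $\Gamma=\OR$ with $q_{10}>0$, the minimum of $\rho=q_{01}/q_{10}$ is $\Lambda^*$. Moreover, $\Lambda^*>1$.
\end{lemma}
\begin{proof}
The treatment odds of such a model lie in $[kb/d,\,ka/c]$ for some $k>0$. Complementing both treatment and outcome preserves $\rho$ and $R_*$. It replaces $(a,b,c,d)$ by $(d,c,b,a)$ and $k$ by $1/k$. For the lower bound it therefore suffices to assume $k\ge1$ and prove $\rho\ge\min\{R_*,S(a,b,c,d)\}$. We use only the upper limit for type $11$ and the lower limits for the other types:
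\begin{equation}\label{eq:four}
 1-x_1\le k(1-y_0),\qquad k(1-x_0)\le1-y_1,\qquad
 ax_1\ge kbx_0,\qquad dy_1\ge kcy_0 .
\end{equation}
The last inequality and $q_{10}>0$ give $y_1>0$. We bound $\rho=(ax_1+dx_0)/(by_1+cy_0)$ over all solutions of \eqref{eq:four} with $k\ge1$ and $y_1>0$.

\emph{Case 1: $x_1\ge y_0$.}
Here \eqref{eq:four} gives $x_0\ge y_1$, $ax_1\ge by_1$ and $v=y_0/y_1\le d/c$. Hence
\[
 \rho\ge\frac{\max(av,b)+d}{b+cv}.
\]
This expression decreases on $[0,b/a]$ and is monotone on $[b/a,d/c]$. Its values at $b/a$ and $d/c$ are the last two ratios in $R_*$. So $\rho\ge R_*$.

\emph{Case 2: $x_1<y_0$.}
The first inequality forces $y_0<1$. Decrease $k$ to $(1-x_1)/(1-y_0)>1$, and then decrease $x_0$ until the second inequality is tight. These steps preserve \eqref{eq:four} and do not increase $\rho$. With $e=k-1>0$, we now have $kx_0=e+y_1$ and $ky_0=e+x_1$. The remaining constraints define a polygon,
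\begin{equation}\label{eq:polygon}
 ax_1\ge b(e+y_1),\qquad dy_1\ge c(e+x_1),\qquad x_1\le1,\qquad y_1\le1 .
\end{equation}
The first two imply $x_1,y_1>0$, since $ad>bc$. At fixed $k$, the ratio $\rho$ is linear-fractional on this polygon, so it is minimized at a vertex. There are four possibilities.
\begin{enumerate}
\item If $x_1=1$, Case 1 applies.
\item If the first two constraints are tight, then $y_1=ec(a+b)/(ad-bc)$ and $\rho=(e+y_1)/y_1=r_1/r_0$.
\item If the first is tight and $y_1=1$, then $x_0=1$, $x_1=kb/a$ and $y_0=1/r_1-1/k$. Feasibility means $k\le\min(a/b,r_1/r_0)$. The ratio is the objective defining $S(a,b,c,d)$.
\item If the second is tight and $y_1=1$, then $x_0=1$, $x_1=1/r_0-k$ and $y_0=d/(ck)$. Such points solve \eqref{eq:four} for $\max(1,d/c)\le k\le r_1/r_0$, with
\[
 \rho=\frac{a(1/r_0-k)+d}{b+d/k}.
\]
A positive affine function divided by a positive convex function is quasiconcave. The minimum over $k$ is therefore at an endpoint. At the left endpoint $x_1=y_0$, so Case 1 applies. The right endpoint is possibility 2.
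\end{enumerate}
This proves the lower bound.

\emph{Attainment.}
Possibility 2 with small $e>0$ puts all four types at endpoints of the odds interval. It is a valid model with ratio $r_1/r_0$. Next take $k=1$, $x_0=y_1=\eta$ and $x_1=y_0=\eta b/a$, with $\eta>0$ small. All four types are again at endpoints, and $\rho=a(b+d)/\{b(a+c)\}$.

In possibility 3, with any $k$ in the range defining $S$, type $00$ is absent. Types $11$ and $01$, when present, are at endpoints. Type $10$ obeys the lower limit by \eqref{eq:four}, and the upper limit because $ky_0=e+kb/a\ge b/a$. So $S(a,b,c,d)$ is attained whenever it is finite. Complementation supplies the remaining candidates.

Finally, $R_*>1$ because $ad>bc$. At $k=1$ the objective in $S$ is the third ratio in $R_*$. For $k>1$, \eqref{eq:four} gives $cy_0\le d/k$, so the objective is at least $(d+kb)/(b+d/k)=k>1$. Hence $\Lambda^*>1$.
\end{proof}

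\begin{proof}[Proof of Theorem~\ref{thm:free}]
Since $\tau(Q)=w_{01}q_{01}-w_{10}q_{10}$, a source model permits a nonpositive target effect exactly when $q_{01}\le\Lambda q_{10}$. The choice $x_j=y_j=0$ has no effects and is allowed at $\Gamma=\OR$. Thus $\Gamma^*(\Lambda)\le\OR$.

Let $\Gamma<\OR$. The odds of $Y(0)=1$ among the treated are at most $\Gamma r_0/(1-r_0)<r_1/(1-r_1)$. So the effect on the treated is positive, and the effect on the controls is positive in the same way. Hence $q_{01}>q_{10}$. Together with Lemma~\ref{lem:ratio}, this gives $q_{01}>\Lambda q_{10}$ for every $\Lambda<\Lambda^*$.

For $\Lambda>\Lambda^*$, start from a model attaining Lemma~\ref{lem:ratio}. Mix in a small amount of the unconfounded model with independent potential outcomes. This preserves the table and the strict inequality $q_{01}<\Lambda q_{10}$. It moves every score other than $\pi$ strictly toward $\pi$, so the mixture is allowed at some $\Gamma<\OR$.

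For subtraction, start from the model with no effects, whose two means are equal and interior. For any $\Lambda>1$, one reweighting strictly lowers $m_1$ and another strictly raises $m_0$. The subtracted lower bound is negative. It remains negative after the same small mixture, which is allowed at some $\Gamma<\OR$.
\end{proof}

\section{Scope and relation to prior work}
\label{app:prior}
\subsection{Scope}
All results concern known population laws; sampling uncertainty is not treated. Suppose the restrictions of Section~\ref{sec:model} hold separately in finitely many covariate strata with known target shares. Then each endpoint, and $G$, is the weighted average of its stratum values. A gap in any stratum with positive share therefore survives adjustment. Theorem~\ref{thm:free} concerns a single table.

\subsection{Relation to prior work}
The closest work is Qi and Xiong \cite{qx}, from which we take the missing-corner question and the split into low- and high-score groups. Their Appendix~H proves a positive gap for one family with propensities $1/2$, odds parameter in $[2,4]$ and total-variation budget at most $1/100$. Corollary~\ref{cor:qx} covers every strict design and all budgets below one. Their argument bounds a weighted difference of the helped and harmed masses at a fixed envelope. Lemma~\ref{lem:ratio} finds the sharp ratio of those masses over Rosenbaum's floating envelopes. Olivas-Martinez and Tchetgen Tchetgen \cite{omt} also note that joint exchangeability of an instrument can prevent simultaneous attainment.

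Wang \cite{wang} nests a confounding bound within a likelihood-ratio shift and obtains sharp envelopes for each target distribution function. It builds on the one-step bounds of \cite{mpr,asiaee}. Lemma~\ref{lem:marg} is that nesting for a general drift curve, and we do not claim the marginal bounds as a main contribution. Our results concern what one model can attain for both arms. Latent population shifts have been studied for randomized trials \cite{niw}, where the covariance form of the drift bias also appears \cite{huang}. Multiple-bias analysis combines separate bounding factors by multiplication \cite{smv}.

Describing a pair of laws by a concave curve goes back to Blackwell \cite{blackwell}, and \eqref{eq:interval} uses the classical rearrangement inequality \cite{hlp}. There is also a parallel in differential privacy \cite{drs}. The marginal bounds chain two curves, as group privacy does. The joint bound in Proposition~\ref{prop:rule} uses a product of two experiments, as the composition of private mechanisms does.

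\end{document}
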